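# Conditions for global convergence of the three-point Secant method and its higher-order extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-point Secant method is known to converge with order 1.839 when started close to a simple root. This paper removes the requirement of closeness for two classes of real equations, without altering the formula. The results also cover its $n$-point extensions, whose orders increase to 2.

First, suppose that $f$ has one root in an interval and changes sign there, and that Halley's iteration is a continuous self-map of the interval converging to the root from every point. Then the three-point method converges from any three distinct points of the interval, even if the root is multiple or non-smooth. The same holds for $n$ points, with König's method in place of Halley's, provided the first $n-1$ derivatives of $1/f$ do not vanish.

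Second, let $n\ge3$ be odd and let $f$ be a polynomial with only real zeros, or a Laguerre–Pólya function. Then almost every choice of starting points between two consecutive zeros leads to one of them, with the full order if that zero is simple. For polynomials, the length of the final monotone phase is bounded independently of any clustering of the zeros.

## 1. Introduction

The order of a root-finding method describes its last few steps and says nothing about distant starting points. For methods that use derivatives, much is known about such starts. Newton's and Halley's methods are the members of orders two and three of König's family (Buff and Henriksen, 2003). Halley's method converges monotonically for entire functions of a standard class with real zeros (Davies and Dawson, 1975), and under a convexity condition (Melman, 1997). Laguerre's method and the quasi-Laguerre method (Du *et al.*, 1997) converge globally for polynomials with real zeros. All of these need at least two evaluations per step.

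The Secant method needs only one. It can cycle (Garijo and Jarque, 2019), and it slows down at multiple roots (Tan *et al.*, 2025). However, Kahan (2016) proved a global theorem for it. If Newton's iteration is continuous on a compact interval and converges from every point to a root where $f$ changes sign, then the Secant method converges from every pair of points. This is the closest earlier result to the present work.

Tiruneh (2019) derived a three-point Secant formula and showed that its order is 1.839. He also observed numerically that it converges on several equations for which the Newton and Secant methods fail. The formula coincides with the linear fractional interpolation method of Jarratt and Nudds (1965). It is the case $n=3$ of a family due to Opitz (1958) and Larkin (1980, 1981), whose orders increase to 2. Other families with these orders were studied by Sidi (2008) and Cassel (2020). Order 2 per evaluation cannot be exceeded in general (Brent *et al.*, 1973).

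These results on order are local. Convergence from distant points is normally enforced by keeping a bracket and falling back on bisection (Bus and Dekker, 1975), which changes the method. For the unmodified family, Neumaier and Schäfer (1985) investigated monotone convergence to real roots of polynomials.

This paper proves two global theorems for the unmodified family, with the starting points given in any order. Theorem 1 extends Kahan's theorem from two points to any number, with a sign condition that is automatic for three points. Theorem 2 determines the possible behaviour of every orbit between consecutive zeros of a Laguerre–Pólya function when the number of points is odd. The formulas and their local orders are known. The contribution is the global convergence and the accompanying bounds.

## 2. Method development

With $y_j=f(x_j)$ and $m_j=(y_j-y_{k-2})/(x_j-x_{k-2})$, the formula of Tiruneh (2019) reads

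$$x_{k+1}=x_{k-2}-\frac{y_{k-2}(y_k-y_{k-1})}{y_km_{k-1}-y_{k-1}m_k}.\qquad(1)$$

Put $g=1/f$. A finite list $X$ of points that are not zeros of $f$ will be called a *window*. Write $g[X]$ for the divided difference of $g$ on $X$, and $X\setminus x$ for the list with one copy of $x$ removed. For a window of at least two points, define $P(X)=(xg)[X]/g[X]$. By Leibniz's rule for divided differences,

$$P(X)-x=\frac{g[X\setminus x]}{g[X]}\qquad\text{for every }x\in X.\qquad(2)$$

The *$n$-point method* starts from $x_0,\dots,x_{n-1}$ and sets

$$x_{k+1}=P(X_k),\qquad X_k=(x_{k-n+1},\dots,x_k).\qquad(3)$$

It uses one new value of $f$ per step. It stops if it lands on a root, which is counted as convergence.

For $n=2$ this is the Secant method. For $n=3$,

$$g[x_{k-1},x_k]=-\frac{y_k-y_{k-1}}{y_ky_{k-1}(x_k-x_{k-1})},\qquad g[X_k]=\frac{y_km_{k-1}-y_{k-1}m_k}{y_ky_{k-1}y_{k-2}(x_k-x_{k-1})},$$

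so Equation (2) with $x=x_{k-2}$ is exactly Equation (1).

When all $j$ points of a window coincide, $P$ becomes König's map

$$K_j(x)=x+(j-1)\frac{g^{(j-2)}(x)}{g^{(j-1)}(x)},\qquad(4)$$

which is regarded as defined only where $g^{(j-1)}\ne0$. Here $K_2$ is Newton's map and $K_3$ is Halley's.

Let $\tau_n$ be the positive root of $t^n=t^{n-1}+\dots+t+1$. Then $\tau_3\approx1.839$, $\tau_4\approx1.928$, $\tau_5\approx1.966$ and $\tau_n\to2$. Convergence to $r$ has *order at least* $\tau$ if $|x_k-r|\le Cq^{\tau^k}$ for some $C$ and some $0<q<1$.

**Theorem 1.** *Let $n\ge2$. Let $f$ be continuous on an interval $I$, with a root $r\in I$ and $(x-r)f(x)>0$ for $x\ne r$. Let $f$ be of class $C^{n-1}$ on $I\setminus\{r\}$. Assume that:*

*(A) none of $g',\dots,g^{(n-1)}$ vanishes on $I\setminus\{r\}$;*

*(B) $K_n$, extended by $K_n(r)=r$, maps $I$ continuously into itself, and its iterates converge to $r$ from every point of $I$.*

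*Then, from any $n$ distinct points of $I\setminus\{r\}$, the $n$-point method is well defined, stays in $I$ and converges to $r$. If $f$ is $C^n$ near $r$ and $f'(r)\ne0$, the order is at least $\tau_n$.*

Replacing $f$ by $-f$ does not change the method. For $n\le3$, condition (A) follows from (B), because $g^{(n-1)}$ is the denominator in Equation (4) and a zero of $g^{(n-2)}$ would be a second fixed point. For $n=4$, condition (A) adds only that $f'\ne0$ away from $r$.

The *Laguerre–Pólya class* consists of the functions

$$f(x)=Cx^le^{-\alpha x^2+\beta x}\prod_i(1-x/r_i)e^{x/r_i},$$

where $C\ne0$, $\beta$ and the $r_i\ne0$ are real, $l\ge0$ is an integer, $\alpha\ge0$ and $\sum r_i^{-2}<\infty$. It contains $\sin x$ and every real polynomial with only real zeros, such as the characteristic polynomial of a real symmetric matrix. In the next theorem, divided differences at repeated points are interpreted through derivatives.

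**Theorem 2.** *Let $n\ge3$ be odd, and let $f$ be a Laguerre–Pólya function with at least two zeros, counted with multiplicity. Let $I$ be the open interval between two consecutive distinct zeros. If $f$ is a polynomial, $I$ may also be the open half-line beyond its largest or smallest zero.*

*(a) From any $n$ points of $I$, the $n$-point method stays in $I$ and converges. Either it is eventually strictly monotone and tends to a zero $r$ at an end of $I$, or $I$ is bounded and it tends to the unique zero of $g^{(n-2)}$ in $I$. For almost every start in $I^n$, the first alternative holds and no window has a repeated point.*

*(b) In the first alternative the order is at least $\tau_n$ if $r$ is simple. If $r$ has multiplicity $m$, then $|x_k-r|=O(n^{-k/(m+n-2)})$.*

*(c) Let $f$ be a polynomial of degree $d$, and suppose that $x_0,\dots,x_n$ are strictly monotone. Then the first alternative holds. Put $L=|r-x_0|$ and $\delta=\min_{j<n}|x_{j+1}-x_j|$. For $0<\varepsilon\le\delta$, we have $|x_k-r|<\varepsilon$ whenever*

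$$k>(d+n-2)\log_n\frac L\varepsilon+n\log_n\frac{dL}{\delta}+2n.\qquad(5)$$

*The coefficient $d+n-2$ cannot be replaced by a number smaller than $d-1$.*

Part (c) applies to every orbit of the first kind once finitely many terms are discarded. The half-lines are included for completeness, and no novelty is claimed for monotone convergence on them.

### 2.1 Proof of the order of convergence

The local order is known, and a short proof is included. Let $f$ be $C^n$ near a simple root $r$. Then $h(x)=(x-r)g(x)$ is $C^{n-1}$ near $r$, $h(r)\neq0$, and $P(X)-r=h[X]/g[X]$.

Put $G(X)=g[X]\prod_{z\in X}(z-r)$. For one point, $G=h$. For more points, Leibniz's rule gives

$$G(X)=h[X]\prod_{z\in X\setminus x}(z-r)-G(X\setminus x).$$

Hence $G(X)\to(-1)^{n-1}h(r)$ as the $n$ points of $X$ tend to $r$, and

$$\frac{P(X)-r}{\prod_{z\in X}(z-r)}\longrightarrow C_n=\frac{(-1)^{n-1}h^{(n-1)}(r)}{(n-1)!\,h(r)}.\qquad(6)$$

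With $c_j=f^{(j)}(r)/j!$, this gives $C_3=(c_2^2-c_1c_3)/c_1^2$, the constant of Tiruneh (2019).

Suppose that $x_k\to r$. Choose $B>0$ with $B^{n-1}>|C_n|$, and put $\ell_k=-\log(B|x_k-r|)$. Eventually $\ell_k>0$ and $\ell_{k+1}\ge\ell_k+\dots+\ell_{k-n+1}$. By induction, $\ell_k\ge c\tau_n^k$ for some $c>0$ and all large $k$. The statements on order in both theorems therefore follow from convergence.

### 2.2 Proof of convergence for a single root

The first lemma treats windows on one side of the root. Its case $j=2$ is used by Kahan (2016).

**Lemma 1.** *Let $X$ have $j\ge2$ points, and let $g$ be $C^{j-1}$ with $g^{(j-1)}\neq0$ on $[\min X,\max X]$. Then $g[X]\ne0$, and $P(X)=K_j(\xi)$ for some $\xi$ in that interval.*

*Proof.* The mean value theorem for divided differences gives $g[X]\ne0$. With $p=P(X)$, the divided difference of $(x-p)g(x)$ on $X$ is zero. The same theorem gives a point $\xi$ with

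$$(\xi-p)g^{(j-1)}(\xi)+(j-1)g^{(j-2)}(\xi)=0.$$

This says that $p=K_j(\xi)$. ∎

This argument is not available when the window straddles the root, where $g$ is infinite. The next two lemmas cover that case. For the rest of this subsection, assume the hypotheses of Theorem 1 with $r=0$. Windows consist of distinct points, and a window is *mixed* if it has points of both signs.

**Lemma 2.** *For $0\le j\le n-1$, $g^{(j)}$ has the sign of the $j$th derivative of $1/x$. For every window of $2$ to $n$ points, $P(X)$ is defined and $P(X)-x$ has the sign of $-x$ for each $x\in X$.*

*Proof.* On $x>0$, put $\phi_j=(-1)^jg^{(j)}$. The function $\phi_0$ is unbounded above near $0$. Since $\phi_{j+1}=-\phi_j'$, so is each $\phi_j$. Having no zero, each $\phi_j$ is positive. The side $x<0$ follows by considering $-f(-x)$.

We claim that, for windows of $1$ to $n$ points, $g[X]$ is nonzero with sign

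$$\sigma(X)=-\operatorname{sgn}\prod_{x\in X}(-x).$$

For a one-sided window this follows from the mean value theorem. For a mixed window, let $u=\min X<0<v=\max X$. Then

$$g[X]=\frac{g[X\setminus u]-g[X\setminus v]}{v-u}.$$

Here $\sigma(X\setminus u)=\sigma(X)$ and $\sigma(X\setminus v)=-\sigma(X)$, so the claim follows by induction on the number of points. Equation (2) now gives the sign of $P(X)-x$. ∎

Thus the new point differs from every point of the window. If the window is mixed, the new point lies strictly between its negative and its positive points.

**Lemma 3.** *Let $J\subset I$ be a compact interval containing $0$, and let $\eta>0$. There is $c>0$ such that, for all windows in $J$ of $2$ to $n$ points,*

$$\max X\ge\eta\ \Rightarrow\ P(X)\le\max X-c,\qquad \min X\le-\eta\ \Rightarrow\ P(X)\ge\min X+c.$$

*Proof.* We first show that $P$ is bounded on windows in $J$ of $j$ points, where $2\le j\le n-1$. For mixed windows this follows from Lemma 2. For one-sided windows it suffices, by Lemma 1, to bound $K_j(\xi)$ for $\xi\in J\setminus\{0\}$.

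Let $w$ be the end of $J$ on the side of $\xi$. By Lemma 2, $|g^{(j-1)}|$ increases towards $0$. Therefore

$$|g^{(j-2)}(\xi)|\le|g^{(j-2)}(w)|+|J|\,|g^{(j-1)}(\xi)|,\qquad|g^{(j-1)}(\xi)|\ge|g^{(j-1)}(w)|>0.$$

These inequalities bound $K_j$.

We now prove the first implication by induction on the number $j$ of points. The second is symmetric. Let $v=\max X\ge\eta$.

If all points are positive, then $P(X)=K_j(\xi)<\xi\le v$. When $\xi\le\eta/2$, this gives $v-P(X)\ge\eta/2$. Otherwise $v-P(X)$ is at least the minimum of the positive continuous function $\xi-K_j(\xi)$ on $J\cap[\eta/2,\infty)$.

If $X$ is mixed, let $u=\min X$. By Equation (2),

$$\lambda:=\frac{v-P(X)}{P(X)-u}=-\frac{g[X\setminus v]}{g[X\setminus u]},\qquad v-P(X)=\frac{\lambda}{1+\lambda}(v-u).$$

Since $v-u\ge\eta$, it suffices to bound $\lambda$ away from zero. For $j=2$ we have $\lambda=f(v)/|f(u)|$, which has a positive lower bound. For $j\ge3$, applying Equation (2) to the two smaller windows gives

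$$\lambda=\frac{v-P(X\setminus u)}{P(X\setminus v)-u}.$$

The numerator has a positive lower bound by induction. The denominator is positive by Lemma 2, and it is bounded by the first part of the proof. ∎

*Proof of Theorem 1.* Write $K=K_n$. By Lemma 2, $K(x)-x$ has the sign of $-x$. By (B), $K(K(x))-x$ has no zero other than $0$, so its sign is constant on each side. If it were positive for $x>0$, the even iterates of a positive point would increase, contrary to (B). The same reasoning applies for $x<0$. Hence

$$K(K(x))<x\quad(x>0),\qquad K(K(x))>x\quad(x<0).\qquad(7)$$

*The iterates are bounded.* Let $J_0\subset I$ be a compact interval containing $0$ and the starting points. Then $J=J_0\cup K(J_0)$ is a compact interval in $I$. Take $x\in J_0$ with $x>0$.

- If $K(x)\ge0$, then $K(x)\in J_0$, so $K(K(x))\in J$.
- If $K(x)<0$, then $K(x)<K(K(x))<x$, so again $K(K(x))\in J$.

Negative $x$ are treated alike, and therefore $K(J)\subset J$. By Lemma 1, a one-sided window in $J$ produces a point of $J$. By Lemma 2, so does a mixed window. The iteration is thus well defined and stays in $J$.

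*The iterates converge.* Suppose that no iterate is $0$, and put $a=\liminf x_k$ and $b=\limsup x_k$. Assume that $b>0$, and apply Lemma 3 with $\eta=b/2$.

Let $k$ be large and suppose that $X_k$ contains a positive point. If $\max X_k<b/2$, then $x_{k+1}<b/2$ by Lemma 2. Otherwise $x_{k+1}\le\max X_k-c\le b-c/2$.

Consequently, along a subsequence with $x_{k+1}\to b$, the windows $X_k$ are eventually entirely negative. Lemma 1 and the continuity of $K$ give $\xi\in[a,0]$ with $K(\xi)=b$. Since $K(0)=0$, we have $\xi<0$ and hence $a<0$. The symmetric argument gives $\xi'\in(0,b]$ with $K(\xi')=a$.

By the intermediate value theorem there is $\gamma\in(0,\xi']$ with $K(\gamma)=\xi$. Then $K(K(\gamma))=b\ge\gamma$, which contradicts Equation (7). Thus $b\le0$. Similarly $a\ge0$, and so $x_k\to0$. ∎

### 2.3 Proof of convergence for functions with real zeros

The following representation goes back to Schoenberg (1951). For polynomials, the positivity it implies is a theorem of Hunter (1977).

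**Lemma 4.** *Let $F$ be a Laguerre–Pólya function with at least one zero, and let $F(x)\ne0$. Put $v_i=1/(r_i-x)$, where $r_i$ runs over all zeros with multiplicity. There is a real random variable $Y$ with*

$$F(x)\,(1/F)^{(j)}(x)=\mathbb E\,Y^j\quad(j\ge0),\qquad\operatorname{Var}Y\ge\sum v_i^2>0.$$

*In particular, the even derivatives of $1/F$ are nonzero and have the sign of $F$. For a polynomial one may take $Y=\sum v_iZ_i$, with independent exponential variables $Z_i$ of mean one.*

*Proof.* With $\mu=F'(x)/F(x)$, the product formula gives

$$\frac{F(x)}{F(x+t)}=e^{-\mu t+\alpha t^2}\prod_i\frac{e^{-tv_i}}{1-tv_i}.$$

For small $|t|$, this equals $\mathbb E\,e^{tY}$ with

$$Y=-\mu+\sqrt{2\alpha}\,N+\sum v_i(Z_i-1),$$

where $N$ is an independent standard normal variable. The series converges because $\sum v_i^2<\infty$. Expectations pass to the limit because the generating functions of the partial sums are bounded at $2t$. Differentiating at $t=0$ gives the moments. For a polynomial, $\alpha=0$ and $-\mu=\sum v_i$. ∎

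*Proof of Theorem 2(a).* Take $f>0$ on $I=(a,b)$.

*The interval is invariant.* Since $n-1$ is even, Lemma 4 gives $g^{(n-1)}>0$. Hence $g[X]>0$ for every window of $n$ points in $I$. If $b$ is finite, the lemma also applies to $f(x)/(b-x)$, and it gives

$$b-P(X)=\frac{((b-x)g)[X]}{g[X]}>0.$$

Likewise $P(X)>a$. The iteration therefore stays in $I$.

*A step beyond the window starts a monotone phase.* On $n-1$ points, the divided difference of $g$ increases in each argument, since its partial derivatives are divided differences on $n$ points. Let $X^-$ be $X$ with a largest point removed. Equation (2) reads

$$P(X)-\max X=g[X^-]/g[X].\qquad(8)$$

Suppose that $x_{k+1}\ge\max X_k$. Then $X_{k+1}^-$ is $X_k$ with its oldest point removed. After sorting, each of its entries is at least the corresponding entry of $X_k^-$. Hence

$$g[X_{k+1}^-]\ge g[X_k^-]\ge0.$$

So the inequality $x_{k+1}\ge\max X_k$, once true, holds at all later steps. The same is true of the strict inequality.

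In the strict case the iterates increase, and $g[X_k^-]$ has a positive lower bound. A limit inside $I$ would contradict Equation (8), so $x_k\to b$. Symmetrically, if $x_{k+1}<\min X_k$ for some $k$, the iterates then decrease to $a$.

If $f$ is a polynomial and $I=(a,\infty)$, then $Y<0$ in Lemma 4. Thus $g^{(n-2)}<0$, and the decreasing case occurs at once. The other half-line is symmetric. From now on $I$ is bounded. The function $g^{(n-2)}$ then increases from $-\infty$ to $+\infty$ on $I$ and has exactly one zero $\zeta$.

*The remaining orbits tend to $\zeta$.* Suppose that $\min X_k\le x_{k+1}\le\max X_k$ for all $k$. Then $\min X_k$ increases to some $u$ and $\max X_k$ decreases to some $v$, both in $I$.

Start a new orbit from a limit point of the tuples $X_k$. By continuity, each of its windows has minimum $u$ and maximum $v$. One of its first $n$ new points must therefore equal $v$. By the persistence proved above, all its later points are at least $v$. Thus $u=v$. The original orbit converges, and Equation (2) shows that its limit is $\zeta$.

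*These orbits form a null set.* The map $T:X_k\mapsto X_{k+1}$ is real analytic on $I^n$. In Equation (2), the numerator does not depend on the removed coordinate, and it vanishes at $(\zeta,\dots,\zeta)$. Every partial derivative of $P$ there is therefore $1$. The derivative of $T$ at this fixed point has characteristic polynomial

$$t^n-t^{n-1}-\dots-1.$$

It is invertible and has the eigenvalue $\tau_n>1$.

We use the centre-stable manifold theorem (Shub, 1987). If a local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point, then the points whose forward orbits stay in a small neighbourhood lie on a $C^1$ submanifold of lower dimension. Call this submanifold $W$. Every start whose orbit tends to $\zeta$ lies in $\bigcup_jT^{-j}(W)$.

The Jacobian of $T$ is analytic and not identically zero, so $T$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null, and so is this union. The same argument, applied to the set of windows with a repeated point, completes part (a). ∎

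*Proof of Theorem 2(b) and (c).* The order at a simple zero was proved in Section 2.1. After discarding initial terms and reflecting if necessary, assume that $x_0<\dots<x_n$. By the proof of part (a), the whole sequence increases to a zero $r$. Define $L$ and $\delta$ as in part (c).

Put $s_k=x_{k+1}-x_k$ and, for $k\ge n-1$, put $A_k=g[X_k\setminus x_k]>0$. Applying Equation (2) at the newest and at the oldest point gives

$$\frac{A_{k+1}}{A_k}=\frac{x_{k+1}-x_{k-n+1}}{x_{k+1}-x_k}=\frac{s_k+\dots+s_{k-n+1}}{s_k}.\qquad(9)$$

Define $V_k=A_k\prod_{i=1}^{n-1}s_{k-i}^{1-i/n}$. The inequality of arithmetic and geometric means gives

$$\frac{V_{k+1}}{V_k}=\frac{s_k+\dots+s_{k-n+1}}{(s_k\cdots s_{k-n+1})^{1/n}}\ge n.$$

The exponents in $V_k$ add up to $(n-1)/2$, and every step is at most $L$. Since $g^{(n-2)}$ is increasing,

$$\frac{g^{(n-2)}(x_k)}{(n-2)!}\ge A_k\ge n^{k-n+1}A_{n-1}(\delta/L)^{(n-1)/2}.\qquad(10)$$

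At a zero of multiplicity $m$, the function $g^{(n-2)}$ has a pole of order $m+n-2$. This proves part (b).

For part (c), suppose that $k\ge n$ and $r-x_k\ge\varepsilon$. Since also $x_k-x_0\ge\delta\ge\varepsilon$, every zero is at distance at least $\varepsilon$ from $x_k$. Expanding $g(x_k+t)/g(x_k)=\prod(1-tv_i)^{-1}$ gives

$$g^{(n-2)}(x_k)/(n-2)!\le g(x_k)(d/\varepsilon)^{n-2}.$$

Next, for some $\xi\in[x_0,x_{n-1}]$,

$$A_{n-1}=s_{n-1}\frac{g^{(n-1)}(\xi)}{(n-1)!}\ge\frac{\delta\,g(\xi)}{(n-1)!\,L^{n-1}},$$

because Lemma 4 at $\xi$ gives $\mathbb E\,Y^{n-1}\ge(\operatorname{Var}Y)^{(n-1)/2}\ge L^{1-n}$.

Finally, $g(x_k)/g(\xi)=\prod|r_i-\xi|/|r_i-x_k|$. Each zero on the left contributes a factor of at most $1$, and each zero on the right at most $L/\varepsilon$. Substituting these bounds in Equation (10) yields

$$n^{k-n+1}\le(n-1)!\;d^{\,n-2}\,(L/\delta)^{(n+1)/2}\,(L/\varepsilon)^{d+n-2}.$$

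As $(n-1)!\le n^{n-1}$, this is incompatible with Equation (5).

For the last assertion, take $f=(r-x)^d$ and $x_k=r-L\rho^k$, where $\rho\in(0,1)$ solves

$$\rho^{d-1}(1+\rho+\dots+\rho^{n-1})=1.$$

By homogeneity, $A_{k+1}/A_k=\rho^{-(d+n-2)}$, so Equation (9) holds. That equation determines $x_{k+1}$ from $X_k$, so the sequence is an orbit of the method. Since $\rho^{d-1}>1/n$, its error is at least $L\,n^{-k/(d-1)}$. ∎

The restriction to odd $n$ is necessary for the invariance in part (a). For even $n$, the function $g^{(n-1)}$ vanishes somewhere between any two consecutive zeros, while $g^{(n-2)}$ does not. Hence $P$ is unbounded there. This is one precise sense in which three points behave better than two.

## 3. Application Examples

All convergence statements in this section are consequences of the theorems. No numerical experiments are reported.

### 3.1 Regular cases

Table 1 compares several methods that converge without safeguards between consecutive zeros of a polynomial with real zeros. Each value of $f$ or of a derivative counts as one evaluation.

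Table 1. Order per evaluation at a simple zero.

| Method | Evaluations per step | Order per evaluation |
|---|---|---|
| Halley, Laguerre | 3 | 1.442 |
| Quasi-Laguerre | 2 | 1.554 |
| Three-point Secant (Theorem 2) | 1 | 1.839 |
| Five-point method (Theorem 2) | 1 | 1.966 |
| Seven-point method (Theorem 2) | 1 | 1.992 |

For the three-point method, Theorem 1 also leads to an exact criterion. It uses the Schwarzian derivative

$$Sf=(\log|f'|)''-\tfrac12\big((\log|f'|)'\big)^2.$$

**Corollary 1.** *Let $f$ be $C^3$ with $f'\ne0$ on an open interval $I$. The following are equivalent.*

*(i) $Sf\le0$ on $I$.*

*(ii) For every subinterval $J$ and every $r\in J$, the three-point method applied to $f-f(r)$ stays in $J$ and converges to $r$ from any three distinct points of $J\setminus\{r\}$.*

*Proof.* Take $f'>0$ and $f(r)=0$. Assume (i). The following argument for Halley's method is classical (see Melman, 1997).

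The function $F=f/\sqrt{f'}$ satisfies $F''=-\frac12(Sf)F$. It is therefore convex to the right of $r$ and concave to the left, so $F'(x)\ge F(x)/(x-r)>0$. Since $g'=-F^{-2}$ and $g''=2F'F^{-3}$, condition (A) holds. Moreover, $K_3(x)=x-F(x)/F'(x)$ lies between $r$ and $x$ and differs from $x$. This gives (B) on $J$, and Theorem 1 applies.

Conversely, $C_3=-Sf(r)/6$ in Equation (6). If $Sf(r)>0$, three points just to the right of $r$ produce a point to its left. So (ii) fails for $J=[r,r+\varepsilon]$. ∎

Condition (i) holds whenever $\log|f'|$ is concave. For example, the three-point method finds any quantile of the normal distribution from any three distinct starting points.

### 3.2 Ill-conditioned cases

**Corollary 2.** *Let $n\ge3$. On the two sides of $r$, let $f(x)=\pm|x-r|^{\alpha_\pm}u_\pm(x)$, where $\pm$ is the sign of $x-r$, $\alpha_\pm>0$, and $u_\pm$ are positive and $C^{n-1}$ up to $r$. Then the $n$-point method converges to $r$ from any $n$ distinct points sufficiently near $r$. If $u_\pm$ are constants on the two half-lines, it converges from any $n$ distinct real points.*

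*Proof.* By Leibniz's rule, each $g^{(j)}$ with $j\le n-1$ is asymptotic to the $j$th derivative of $\pm|x-r|^{-\alpha_\pm}/u_\pm(r)$. Hence (A) holds near $r$, and

$$K_n(x)-r=\Big(\frac{\alpha_\pm-1}{\alpha_\pm+n-2}+o(1)\Big)(x-r).$$

For $n\ge3$ the fraction has modulus less than one, so (B) holds on a small interval centred at $r$. For constant $u_\pm$ these relations are exact on the whole line. ∎

This covers corners, roots of odd multiplicity and vertical tangents of every positive exponent. By comparison, Newton's method converges for $\operatorname{sgn}(x)|x|^\alpha$ only when $\alpha>1/2$.

For $f=\ln x$ one finds

$$K_3(x)=x\,\frac{2-\ln x}{2+\ln x},\qquad K_3'(x)=-\frac{(\ln x)^2}{(2+\ln x)^2}.$$

Thus $K_3$ is a contraction of $[1/2,4]$ into $[0.72,1.04]$, and Theorem 1 applies on $[1/2,4]$.

Table 2 lists the cases observed by Tiruneh (2019) for which the present results give a proof. For the first row, $S(\arctan)=-2/(1+x^2)^2$. For the second, $\log|f'|$ is concave on the stated interval.

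Table 2. Proved convergence of the three-point method from distinct starting points.

| Function | Newton / Secant, as reported by Tiruneh | Three-point method converges from | Reason |
|---|---|---|---|
| $\arctan x$ | Diverges / Diverges | every real triple | Corollary 1 |
| $10xe^{-x^2}-1$ | Diverges / Diverges | every triple in $(1/\sqrt2,\infty)$ | Corollary 1 |
| $x^{1/3}$ | Diverges / Oscillates | every real triple | Corollary 2 |
| $\ln x$ | Fails / Fails | every triple in $[1/2,4]$ | Theorem 1 |
| $0.5x^3-6x^2+21.5x-22$ | Oscillates / Converges | almost every triple in $(4-\sqrt5,4)$ or in $(4,4+\sqrt5)$ | Theorem 2 |

The other starts in that paper's table of ill-conditioned cases, including those for $x^5-x+1$, are not covered.

Condition (B) cannot simply be dropped from Theorem 1. Let $f$ be odd, and let $g$ take the values $2983$, $2087$ and $617$ at $5$, $21$ and $70$. These data are positive, decreasing and strictly convex. They can therefore be realized by a smooth increasing $f$ that has a simple root at $0$ and satisfies (A) with $n=3$. Direct calculation gives

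$$g[70,21]=-30,\qquad g[21,5]=-56,\qquad g[5,-70]=48,$$

$$g[70,21,5]=\tfrac25,\qquad g[21,5,-70]=-\tfrac87,\qquad g[5,-70,-21]=3.$$

By Equation (2) and symmetry, the iteration repeats the cycle $70,\,21,\,5,\,-70,\,-21,\,-5$ for ever.

## 4. Conclusion

The local convergence theorem for the three-point Secant method has been strengthened to a global one for two classes of equations, with no change in the formula or its cost. On an interval with a single sign-changing root, the method converges from every triple of distinct points whenever Halley's map is a continuous self-map that converges from every point. Under condition (A), the corresponding statement holds for any number of points.

For Laguerre–Pólya functions and odd $n\ge3$, almost every start between consecutive zeros leads to one of them. The order at a simple zero is at least $\tau_n$, which exceeds 1.839 for $n\ge5$ and approaches the limit 2.

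The results concern real roots and exact arithmetic. Condition (B) is not claimed to be necessary, and no bound is given for the number of steps before the monotone phase of Theorem 2 begins. The cycle in Section 3.2 shows that monotonicity of $f$ alone does not guarantee convergence.
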